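# Transfer Learning under Covariate Shift: How Many Neighbours Does It Take to Choose $k$?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under covariate shift with heavy-tailed design, nearest neighbour regression is improved by adapting the number $k$ of neighbours to the source density at the test point. We ask how many neighbours must be inspected before $k$ is chosen. For $\beta$-Hölder regression on $\mathbb R^d$ and density ratio exponent $\gamma$, we prove that the best rule based on the $\ell$ closest covariates has worst-case risk of order $n^{-r_\ell}$, where
$$r_\ell=\min\Big\{\gamma,\ \frac{\gamma+\ell}{\gamma+\ell+1},\ \frac{2\beta}{2\beta+d}\Big\}.$$
A logarithmic correction, which we determine, occurs only when the three terms coincide. The formula interpolates between the known rates of the standard and local $k$-nearest neighbours regressors. One neighbour suffices for minimax optimality at every $\gamma$ if and only if $2\beta/d$ is smaller than the golden ratio. We also find the risk of the plug-in rule as a function of $\ell$, and show that under heavy tails it is optimal only for bounded $\ell$. When a target sample is added, optimality for all source-target pairs is possible exactly when $\ell\ge 2\beta/d$.

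## 1 Introduction

Transfer learning uses labelled data from a *source* distribution $P$ to make predictions under a *target* distribution $Q$. Under *covariate shift* [8], the two share their regression function, and the difficulty comes from test points that fall where source data are scarce. On bounded domains, this difficulty can be measured by comparing the masses of balls [5, 7]. For unbounded designs, Zamolodtchikov and Hang [12] introduced the *density ratio exponent* $\gamma$, defined by the condition $\int q/p^\gamma<\infty$ on the densities.

For Hölder smoothness $\beta\le1$, they analysed two $k$-nearest neighbours ($k$-NN) regressors. Up to logarithms, a constant $k$ gives the rate exponent $\frac{\gamma}{\gamma+1}\wedge\frac{2\beta}{2\beta+d}$. A *local* $k$, computed from an $\ell$-nearest neighbours density estimate with $\ell\asymp\log n$, gives $\gamma\wedge\frac{2\beta}{2\beta+d}$. They suggested that $\ell=1$ would probably be better still. Zamolodtchikov [11] later proved minimax lower bounds and found faster, multiplicative rates for two samples. That analysis also uses a logarithmic $\ell$, assumes $\beta\le 1$ and two-sided bounds on the mass of balls, and leaves exact rates and optimal assumptions open.

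Other local choices of $k$ rely on a known density [3], on a large unlabelled sample [2], on the distances to a growing number of neighbours [4], or on all observations in a ball of fixed radius [13]. Each uses an unbounded amount of information about the design. A constant $k$ uses none, and Zhao and Lai [13] showed, in a related model without shift, that it cannot improve on the exponent $\gamma/(\gamma+1)$. We know of no result between these two extremes.

We therefore consider all rules of *depth* $\ell$, which may choose $k(x)$ as an arbitrary function of $x$ and its $\ell$ closest covariates. Our contributions are the following.

*(i)* We determine the best worst-case risk at every depth, for all $\beta,\gamma>0$, up to constants. Each inspected neighbour adds one to $\gamma$ in the rate of the standard regressor, until the minimax rate is reached.

*(ii)* We determine the worst-case risk of the plug-in rule of [12], with its logarithmic factors removed, as a function of $\ell$. A fixed $\ell$ is optimal for all $\gamma$ exactly when $\ell>4\beta^2/(d(2\beta+d))$. This settles the suggestion about $\ell=1$, which fails for Lipschitz functions on the line.

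*(iii)* We show that the two-sample regressor has a different threshold, $\ell\ge2\beta/d$. From this depth on, it attains in expectation the rates of [11, 12] without logarithms. This holds at every smoothness, and for $\beta\le1$ it needs no upper bound on the mass of balls.

**Paper organization.** Section 2 describes the model and the rules under study. Section 3 states and discusses the results, and Section 4 explains the ideas behind them. Section 5 concludes. The appendices contain the proofs.

## 2 Preliminaries

**Notations.** The closed Euclidean ball is $B(x,h)$. Given a sample, $X_i(x)$ is the $i$-th closest covariate to $x$, $Y_i(x)$ is its label, and $R_i(x)=\|X_i(x)-x\|$. The constants $c,C$, and those in $\lesssim$, $\gtrsim$ and $\asymp$, may depend on the parameters $d,\beta,F,L,\sigma,\theta,\gamma,T,\eta$ introduced below. They depend on $\ell$ only when $\ell$ is said to be fixed. We write
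$$t:=\frac{2\beta}{d},\qquad r:=\frac{t}{1+t}=\frac{2\beta}{2\beta+d},\qquad \ell_*:=rt=t-r=\frac{4\beta^2}{d(2\beta+d)}.$$

**Nonparametric regression model under covariate shift.** We observe $n$ independent pairs with covariates drawn from $P$ and, in the two-sample setting, $m$ more with covariates drawn from $Q$. All labels satisfy $Y=f(X)+\varepsilon$, where the errors are i.i.d., centred, independent of the covariates, and of variance $\sigma^2\in(0,\infty)$.

Let $\beta>0$ and $s:=\lceil\beta\rceil-1$. The function $f$ belongs to the class $\mathcal H$ defined by $\|f\|_\infty\le F$ and $|\partial^\alpha f(x)-\partial^\alpha f(y)|\le L\|x-y\|^{\beta-s}$ for $|\alpha|=s$. The risk of an estimator is
$$\mathcal R(\hat f;P,Q):=\sup_{f\in\mathcal H}\mathbb E\int(\hat f-f)^2\,dQ.$$

**Density ratio exponent.** Let $P$ have density $p$. The minimal and maximal mass properties of [12], normalised as in [11], require that for all $h\in(0,1]$,
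$$P\{B(x,h)\}\ge\theta^{-1}p(x)h^d\quad\text{for all }x,\tag{mMP}$$
$$P\{B(x,h)\}\le\theta\,p(x)h^d\quad\text{whenever }p(x)>0.\tag{MMP}$$
Note that (mMP) implies $p\le\theta$.

**Definition 1.** The class $\mathcal P$ consists of the distributions satisfying (mMP) and, only when $\beta>1$, also (MMP). For $\gamma>0$, the class $\mathcal C_\gamma$ consists of the pairs $(P,Q)$ with $P\in\mathcal P$ and $\int p^{-\gamma}dQ\le T$. We set
$$\mathcal R_\gamma(\hat f):=\sup_{(P,Q)\in\mathcal C_\gamma}\mathcal R(\hat f;P,Q).$$

We assume $\theta\ge(2\sqrt d)^d$ and $T\ge1+2^\gamma$.

**Example 1 (Cube mixtures).** A *cube mixture* is a mixture of uniform distributions on finitely many translates of $[0,1]^d$ at mutual distances larger than $\sqrt d$. It satisfies both mass properties, whatever its weights. Indeed, a ball of radius $h\le1$ centred in one cube meets no other, and contains a subcube of side $h/\sqrt d$.

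**Example 2 (Gaussian distributions).** The law $N(0,I_d)$ violates (MMP) but satisfies (mMP) for large $\theta$. If $\|x\|\ge1$, then $B(x,h)$ contains a ball of radius $h/2$ on which $p\ge p(x)$. If $\|x\|<1$, then $p\ge e^{-2}p(x)$ on $B(x,1)$.

**Local nearest neighbours.** Given a neighbour function $k$ with values in $\{1,\dots,n\}$, the local $k$-NN regressor is
$$\hat f_k(x):=\sum_{i\le k(x)}w_iY_i(x).$$
For $\beta\le1$ we take $w_i=1/k(x)$, as in [12].

For general $\beta$ we use local polynomial weights, with an eigenvalue safeguard in the spirit of [1]. Let $V(z):=(z^\alpha)_{|\alpha|\le s}$ and, for an integer $k$, put
$$Z_i:=\frac{X_i(x)-x}{R_k(x)},\qquad \Sigma_k:=\frac1k\sum_{i\le k}V(Z_i)V(Z_i)^\top.$$
With $k=k(x)$, take $w_i=k^{-1}V(0)^\top\Sigma_k^{-1}V(Z_i)$ if $\lambda_{\min}(\Sigma_k)\ge\eta$, and $w_i=1/k$ otherwise. Here $\eta\in(0,1]$ is a sufficiently small constant depending on $(d,\beta,\theta)$. The two definitions agree for $\beta\le1$. In all cases there is a constant $W\ge1$ such that
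$$\sum_iw_i=1,\qquad|w_i|\le W/k(x).\tag{1}$$

The two-sample regressor combines the regressors $\hat f_P$ and $\hat f_Q$ built on each sample with neighbour functions $k_P$ and $k_Q$:
$$\hat f:=\frac{k_P\hat f_P+k_Q\hat f_Q}{k_P+k_Q}.\tag{2}$$
Here one of $k_P(x)$ and $k_Q(x)$ is allowed to vanish.

**Definition 2 (Depth).** A neighbour function has *depth* $\ell\ge0$ if $k(x)$ is a measurable function of $(x,X_1(x),\dots,X_\ell(x))$. A pair $(k_P,k_Q)$ has depth $\ell$ if it is a measurable function of $x$ and of the $\ell$ closest covariates in each sample. These functions may depend on the sample sizes and on all the parameters, including $\gamma$, but not on $(P,Q)$.

The basic examples are functions of the density estimator $\hat p(x):=\ell/(nR_\ell(x)^d)$ and of its analogue $\hat q$ for the target sample. For $\ell=0$ we set $\hat p:=1$.

## 3 Theoretical Results

We first record the benchmark against which the rules are measured. Its proof is standard.

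**Proposition 1.** *Let the noise be Gaussian.*

*(i) If $P$ and $Q\ll P$ satisfy both mass properties, then every estimator based on $n\geq 1$ source and $m\ge0$ target observations satisfies*
$$\mathcal R(\hat f;P,Q)\gtrsim\int(1+np+mq)^{-r}\,dQ.$$
*Moreover, $\mathcal R_\gamma(\hat f)\gtrsim n^{-(\gamma\wedge r)}$ when $m=0$.*

*(ii) Let $P$ have a density $p$. Suppose that, for some $C$ and $n_0$, there are estimators with $\sup_{f\in\mathcal H}\mathbb E(\hat f(x)-f(x))^2\le C(1+np(x))^{-r}$ for all $x$ and all $n\ge n_0$. Then $P$ satisfies (mMP) for some $\theta$.*

**One-sample rules of bounded depth.**

**Theorem 1.** *Fix $\gamma>0$ and an integer $\ell\ge0$. Let*
$$r_\ell:=\gamma\wedge\frac{\gamma+\ell}{\gamma+\ell+1}\wedge\frac{2\beta}{2\beta+d},\qquad A_n:=\begin{cases}n^{r}(\log n)^{-d/(2\beta+d)}&\text{if }(\gamma,\ell)=(r,\ell_*),\\ n^{r_\ell}&\text{otherwise.}\end{cases}$$
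*Then, for all large $n$,*
$$\inf_{k\text{ of depth }\ell}\mathcal R_\gamma(\hat f_k)\asymp\frac1{A_n}.$$
*This order is attained by $k(x)=\lceil A_n(\hat p(x)\wedge1)^\gamma\rceil$.*

The two exponents of [12] are $r_0$ and $\lim_{\ell\to\infty}r_\ell$. The lower bound uses only mixtures of two cubes, so the theorem is unchanged if one adds the further assumptions of [12] on $P$ and $Q$.

Depth $\ell$ loses a power of $n$ against the minimax rate exactly when
$$\tfrac12\big(\sqrt{\ell^2+4\ell}-\ell\big)<\gamma<\frac{2\beta}d-\ell.$$
This interval is non-empty if and only if $\ell<\ell_*$, and it then contains $r$. Thus the greatest depth is needed at the phase transition $\gamma=r$, and not for the heaviest tails.

**The plug-in rule.** The rule in Theorem 1 depends on $\gamma$. The rule of [12] does not, and we study it with its logarithmic factors removed.

**Theorem 2.** *Let $k(x)=n\wedge\lceil(n\hat p(x))^r\rceil$.*

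*(i) For all large $n$, uniformly over $1\le\ell\le n^r$,*
$$\mathcal R_\gamma(\hat f_k)\asymp n^{-r}+\Big(\frac\ell n\Big)^\gamma+n^{-\ell d/(2\beta)}(\log n)^{\mathbb 1(\ell=\ell_*)}.$$

*(ii) Fix $\ell>\ell_*$. For all $n\ge\ell$, $P\in\mathcal P$, $f\in\mathcal H$ and $x\in\mathbb R^d$,*
$$\mathbb E\big(\hat f_k(x)-f(x)\big)^2\lesssim(1+np(x))^{-r}.$$

By Theorems 1 and 2, a rule of depth $\ell$ attaining the minimax rate for every $\gamma$ exists if and only if $\ell>\ell_*$. For $\ell=1$ the condition is $t^2<t+1$, that is,
$$\frac{2\beta}d<\frac{1+\sqrt5}2.$$
In the range $\beta\le1$ of [12], one neighbour is therefore enough unless $d=1$ and $\beta\ge(1+\sqrt5)/4\approx0.809$. Two are always enough. In this range, part (ii) holds under (mMP) alone, which is necessary by Proposition 1(ii).

Zhao and Lai [13] observed that a consistent density estimate is not needed for choosing $k$. For the plug-in rule, consistency is harmful: if $\gamma\le r$, a diverging $\ell$ costs the factor $\ell^\gamma$.

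**Example 3 (Lipschitz functions on the line).** Let $d=\beta=1$ and $\gamma=2/3$. The best rates at depths $0$, $1$ and $2$ are $n^{-2/5}$, $n^{-5/8}$ and $n^{-2/3}$. The plug-in rule with $\ell=1$ only reaches $n^{-1/2}$.

This last failure occurs for typical samples. Take $P=Q$ uniform on $[0,1]$ and $f(x)=c\cos(\pi x)$. Within distance $n^{-3/2}$ of an observation we have $k(x)=n$, so the estimate is the mean of all labels, which tends to zero. The expected number of overlapping pairs among these $n$ intervals is $O(n^{1/2})$. With probability tending to one, they thus cover a length $\gtrsim n^{-1/2}$ of $[0,1/4]$, where $f\ge c/\sqrt2$.

**Two-sample rules.**

**Theorem 3.** *Fix $\ell\ge1$ and let $a:=\frac{\ell}{\ell+1}\wedge\frac{2\beta}{2\beta+d}$.*

*(i) Let $\hat f$ be given by (2) with $k_P=n\wedge\lceil(n\hat p)^a\rceil$ and $k_Q=m\wedge\lceil(m\hat q)^a\rceil$. For all $n,m\ge\ell$, $P,Q\in\mathcal P$, $f\in\mathcal H$, and $x$ with $p(x)q(x)>0$,*
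$$\mathbb E\big(\hat f(x)-f(x)\big)^2\lesssim\big(1+np(x)+mq(x)\big)^{-a}.$$

*(ii) Let $m$ be large and $n=2m\lceil m^{1/(\ell+1)}\rceil$. For every $(k_P,k_Q)$ of depth $\ell$, there are cube mixtures $Q\ll P$ with $m\le np+mq\le3m$ on $\{q>0\}$ for which the regressor (2) satisfies*
$$\mathcal R(\hat f;P,Q)\gtrsim m^{-\ell/(\ell+1)}.$$

We have $a=r$ exactly when $\ell\ge2\beta/d$. This condition is therefore necessary and sufficient for a rule of depth $\ell$ to match the benchmark of Proposition 1(i), up to a constant, for all pairs and sample sizes.

When it holds and $Q\ll P$, Hölder's inequality gives
$$\mathcal R(\hat f;P,Q)\lesssim\Big(n^{-\gamma}\!\int p^{-\gamma}dQ\Big)^{\omega}\Big(m^{-\gamma'}\!\int q^{-\gamma'}dQ\Big)^{1-\omega}$$
for all $\gamma,\gamma'>0$ and $\omega\in[0,1]$ with $\omega\gamma+(1-\omega)\gamma'\le r$. These are the rates of [11], including the multiplicative ones, without logarithms. Our bounds are in expectation, whereas those of [11, 12] hold with polynomially small failure probability.

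**Example 4 (A second sample can require a second neighbour).** Let $d=1$ and $\beta=3/4$, so that $r=3/5$ and $\ell_*=9/10$. With one sample, depth one gives the optimal pointwise exponent $3/5$. With two samples, no rule of depth one improves on the exponent $1/2$, and depth two restores $3/5$.

## 4 Outline of the proof

**Lower bounds.** To have variance at most $1/A$ where $p\asymp1$, a rule must choose $k\gtrsim A$ for most configurations of $\ell$ neighbours that occur there. Now lower the density to $\delta$ by keeping each observation with probability of order $\delta$. The $\ell$ closest observations all survive with probability of order $\delta^\ell$, and the rule then makes the same choice.

For $\delta$ a small multiple of $A/n$, this choice greatly exceeds the number of nearby observations, so the bias is of order one. The target may give mass $\delta^\gamma$ to such a region. The risk is thus at least of order
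$$A^{-1}+(A/n)^{\gamma+\ell},$$
and balancing the two terms gives the middle exponent in Theorem 1.

With two samples, one of them can keep the problem easy while the other is thinned on the whole support of the target. The factor $\delta^\gamma$ disappears, which explains the exponent $\ell/(\ell+1)$.

**Upper bounds.** Applied at all points near $x$, (mMP) shows that $h\mapsto P\{B(x,h)\}/h^d$ is increasing up to a constant. This allows us to replace $np(x)$ by an effective sample size $\Lambda\gtrsim np(x)$ for which
$$\mathbb P\{n\hat p(x)\ge2^j\Lambda\}\lesssim2^{-j\ell}.$$
The estimate $\hat p(x)$ may be far larger than $p(x)$, but the neighbour radii are then correspondingly smaller. For this reason (MMP) is needed only to control the polynomial fit. The bounds follow by summing over $j$. Tails of this kind also limit the use of a fixed number of neighbours in entropy estimation [6].

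## 5 Conclusion

The standard and local $k$-NN regressors are the two ends of a sequence of rates indexed by the number of inspected neighbours. The minimax rate is reached for all $\gamma$ as soon as $\ell>4\beta^2/(d(2\beta+d))$. Combining two samples optimally requires $\ell\ge2\beta/d$.

Our rules assume that $\beta$ is known and do not use the labels. It remains to determine the depth needed to adapt to unknown smoothness, and whether a suitable polynomial fit can dispense with (MMP) when $\beta>1$.

## A Preliminary Results

### A.1 Technical results

In this subsection we fix $P\in\mathcal P$, a point $x$ with $p(x)>0$, and $1\le\ell\le n$. We drop $x$ from the notation. No constant depends on $\ell$. Put
$$M(h):=nP\{B(x,h)\},\qquad G_j:=M(R_j),\qquad\bar R_j:=R_j\wedge1.$$
Since $M$ is continuous, the $G_j/n$ are uniform order statistics. Given $R_\ell$, the $G_j$ with $j>\ell$ are the order statistics of $n-\ell$ uniform variables on $[G_\ell,n]$. The moments of the Beta distribution and the inequality $(j-\ell)/(n-\ell)\le j/n$ give, for each $v>0$ and all $j$,
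$$\mathbb EG_j^v\le C_vj^v,\qquad\mathbb E[G_j^v\mid R_\ell]\le C_v(G_\ell^v+j^v).\tag{3}$$
Define
$$h_0:=\max\{h\le1:M(h)\le\ell\},\qquad\Lambda:=\ell/h_0^d,\qquad\xi:=(R_\ell/h_0)^d.$$
Then $n\hat p=\Lambda/\xi$. Also, $M(h_0)=\ell$ whenever $h_0<1$.

**Lemma 1.** *The following assertions hold.*

*(i) $\ell\vee(np(x)/\theta)\le\Lambda\lesssim n$.*

*(ii) $\bar R_j^d\lesssim(\ell+G_j)/\Lambda$ for all $j$.*

*(iii) $\mathbb P\{\xi\le v\}\le(Cv)^\ell$ for $v\le1$, and $G_\ell\le\ell$ on $\{\xi\le1\}$.*

*(iv) If $k$ is a function of $R_\ell$ and $0<u\le t$, then*
$$\mathbb E[\bar R_k^{du}\mid R_\ell]\lesssim\Big(\frac{\ell+G_\ell}\Lambda\Big)^u+\Big(1\wedge\frac k\Lambda\Big)^u.$$

*Proof.* We first show that
$$M(h)/h^d\lesssim M(H)/H^d\qquad(0<h\le H\le1).\tag{4}$$
For $h\ge H/2$ this follows from monotonicity. If $h<H/2$ and $y\in B(x,h)$, then $B(y,H/2)\subseteq B(x,H)$. Hence (mMP) gives $np(y)\le\theta(2/H)^dM(H)$, and integrating over $y$ proves (4).

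(i) The lower bounds follow from $h_0\le1$ and $\ell\ge M(h_0)\ge np(x)h_0^d/\theta$. If $h_0=1$, then $\Lambda=\ell\le n$. Otherwise $\ell=M(h_0)\le n\theta(2h_0)^d$.

(ii) If $\bar R_j\le h_0$, then $\bar R_j^d\le\ell/\Lambda$. Otherwise $h_0<1$, and (4) gives $G_j\ge M(\bar R_j)\gtrsim\Lambda\bar R_j^d$.

(iii) Let $h=v^{1/d}h_0$. By (4), $M(h)\lesssim v\ell$, and
$$\mathbb P\{R_\ell\le h\}\le\binom n\ell\Big(\frac{M(h)}n\Big)^\ell\le\Big(\frac{eM(h)}\ell\Big)^\ell.$$
If $\xi\le1$, then $G_\ell\le M(h_0)\le\ell$.

(iv) Combine (ii), (3) and $\bar R_k\le1$. ∎

**Lemma 2 (Bias-variance decomposition).** *There is a function $D\ge1$ of the covariates, with $\mathbb ED^2\lesssim1$, such that for all $f\in\mathcal H$ and every $k$ depending only on the covariates,*
$$\mathbb E\big[(\hat f_k(x)-f(x))^2\mid X_1,\dots,X_n\big]\lesssim1\wedge\Big(\frac Dk+\bar R_k^{2\beta}\Big).$$

*Proof.* Let $D$ be the largest $j$ such that $R_j\le1/2$ and $\lambda_{\min}(\Sigma_j)<\eta$, with $D=1$ if there is none. By (1), the conditional error is always bounded by a constant. This proves the inequality when $k\le D$ or $R_k>1/2$. Otherwise the weights reproduce polynomials of degree $s$. By Taylor's formula and (1), the bias is then $\lesssim R_k^\beta$, and the variance is at most $\sigma^2W^2/k$.

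If $\beta\le1$, then $\Sigma_j=1$ and $D=1$. For $\beta>1$ we use a standard argument; see [10] for related bounds under similar conditions. Let $h\le1/2$ and $y\in B(x,h)$. The two mass properties give
$$p(y)\le\theta h^{-d}P\{B(x,2h)\}\le2^d\theta^2p(x).$$
Hence, given $X\in B(x,h)$, the variable $Z=(X-x)/h$ has density at most $2^d\theta^3$.

There is $\epsilon\in(0,1]$ such that, for every unit vector $b$, the set $\{z\in B(0,1):|b^\top V(z)|\le\epsilon\}$ has volume at most $2^{-d-1}\theta^{-3}$. Otherwise, by compactness, a non-zero polynomial would vanish on a set of positive volume. Therefore $\lambda_{\min}(\mathbb EV(Z)V(Z)^\top)\ge\epsilon^2/2$.

Given $R_j=h$, the $j-1$ closer points, rescaled and taken in random order, are independent copies of $Z$. For $\eta\le\epsilon^2/8$, Hoeffding's inequality applied to each matrix entry gives
$$\mathbb P\{\lambda_{\min}(\Sigma_j)<\eta,\ R_j\le1/2\}\le Ce^{-cj}.$$
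Thus $\mathbb ED^2\le1+C\sum_jj^2e^{-cj}\lesssim 1$. ∎

**Lemma 3.** *Fix $u\in(0,t]$, and let $a=u/(1+u)$ and $k=n\wedge\lceil(n\hat p)^a\rceil$. If $\lambda:=np(x)\ge2\theta\ell$, then*
$$\mathbb E\Big[\frac Dk+\bar R_k^{du}\Big]\lesssim\lambda^{-a}+\Big(\frac\ell\lambda\Big)^u+\lambda^{-\ell/u}(\log\lambda)^{\mathbb 1(\ell=au)},$$
*with a constant that may depend on $u$.*

*Proof.* If $R_\ell\le1$, then (mMP) gives $R_\ell^d\le\theta G_\ell/\lambda$. Hence
$$\frac1k\le\frac1n+\Big(\frac{\theta G_\ell}{\ell\lambda}\Big)^a+\mathbb 1(R_\ell>1).$$
The number of covariates in $B(x,1)$ is binomial with mean at least $\lambda/\theta\ge2\ell$. By Chernoff's bound, $\mathbb P\{R_\ell>1\}\le e^{-\lambda/(8\theta)}$. With (3) and $\lambda\le\theta n$, we obtain $\mathbb Ek^{-2}\lesssim\lambda^{-2a}$. The Cauchy–Schwarz inequality gives $\mathbb E[D/k]\lesssim\lambda^{-a}$.

The first term in Lemma 1(iv) has expectation $\lesssim(\ell/\lambda)^u$. For the second, use $k\le2(\Lambda/(\xi\wedge1))^a$ and $(1-a)u=a$. Let $\ell':=\ell\wedge(\lfloor au\rfloor+1)$. Lemma 1(iii) gives $\mathbb P\{\xi\le2^{-j}\}\lesssim2^{-j\ell'}$, so
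$$\mathbb E\Big(1\wedge\frac k\Lambda\Big)^u\lesssim\sum_{j\ge0}2^{-j\ell'}\big(1\wedge2^{jau}\Lambda^{-a}\big).$$
Split the sum at $2^j=\Lambda^{1/u}$. It is of order at most $\Lambda^{-a}$ if $\ell>au$, $\Lambda^{-a}\log(e\Lambda)$ if $\ell=au$, and $\Lambda^{-\ell/u}$ if $\ell<au$. We conclude with $\Lambda\ge\lambda/\theta$. ∎

### A.2 A lower bound for arbitrary neighbour functions

**Lemma 4.** *Let $k$ depend only on the covariates, and let $X\sim Q$ be independent of the sample. Write $N(x,h)$ for the number of covariates in $B(x,h)$, and put*
$$\pi(h):=\mathbb P\{k(X)\ge2WN(X,h)\}.$$
*Then $\mathcal R:=\mathcal R(\hat f_k;P,Q)$ satisfies*

*(i) $\mathcal R\ge\sigma^2\mathbb E[1/k(X)]$;*

*(ii) $\mathcal R\gtrsim h^{2\beta}\pi(h)$ for every $h\in(0,1]$;*

*(iii) $\mathcal R\gtrsim\sum_{j\ge0}2^{-2j\beta}\pi(2^{-j})$ if $\beta$ is not an integer.*

*Proof.* Part (i) follows from $\sum_iw_i=1$, which implies $\sum_iw_i^2\ge1/k$.

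Let $\varphi$ be smooth, with values in $[0,1]$, equal to one on $B(0,1/4)$ and supported in $B(0,1/2)$. For $z\in(2\sqrt d)^{-1}\mathbb Z^d$ set $\varphi_{h,z}(y):=h^\beta\varphi(y/h-z)$. Let $g_h:=\sum_z\tau_{h,z}\varphi_{h,z}$, with independent uniform signs $\tau_{h,z}$. The supports have bounded overlap, so $\|g_h\|_\infty\lesssim h^\beta$ and, for $|\alpha|=s$,
$$|\partial^\alpha g_h(y)-\partial^\alpha g_h(y')|\lesssim h^{\beta-s}\big(1\wedge\|y-y'\|/h\big).$$
The right side is at most $\|y-y'\|^{\beta-s}$. If $\beta-s<1$, its sum over dyadic $h$ is also $\lesssim\|y-y'\|^{\beta-s}$. Hence $cg_h\in\mathcal H$, and $c\sum_jg_{2^{-j}}\in\mathcal H$ when $\beta$ is not an integer.

Given the covariates, the bias at $x$ is linear in $f$. Averaged over the signs, its square is $c^2$ times the sum of the squared biases for the individual $\varphi_{h,z}$. For each $h$, keep one $z$ with $\|x/h-z\|\le1/4$. This bump equals $h^\beta$ at $x$ and is supported in $B(x,h)$. By (1), its bias has modulus at least $h^\beta(1-WN(x,h)/k(x))$. This is at least $h^\beta/2$ on the event defining $\pi(h)$, which proves (ii) and (iii). ∎

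**Remark 1.** If $\ell_*$ equals an integer $\ell$, then $t=(\ell+\sqrt{\ell^2+4\ell})/2$. Since $(\ell+1)^2<\ell^2+4\ell<(\ell+2)^2$, the number $\beta=td/2$ is irrational. Thus Lemma 4(iii) applies in this case.

## B Proofs of the main results

Below, $I_0,I_1,\dots$ are unit cubes at mutual distances larger than $\sqrt d$, and $U_j$ is the uniform distribution on $I_j$. A point of $I_j$ is closer to every point of $I_j$ than to any other cube. For $0<\epsilon\le1/2$, let
$$P_\epsilon:=\epsilon U_0+(1-\epsilon)U_1,\qquad Q_\epsilon:=\epsilon^\gamma U_0+(1-\epsilon^\gamma)U_1.$$
Since $\int p_\epsilon^{-\gamma}dQ_\epsilon\le1+2^\gamma$, this pair belongs to $\mathcal C_\gamma$.

### B.1 Transfer without target knowledge

In the proof of Theorem 1, write $u:=t\wedge(\gamma+\ell)$ and $b:=u/(1+u)$, so that $r_\ell=\gamma\wedge b$.

**Proof of Theorem 1, upper bound.** Let $A=A_n$, so that $1\le A\le n^{\gamma\wedge b}$ for large $n$. It suffices to bound the mean squared error at each $x$ with $p(x)>0$ by $CA^{-1}p(x)^{-\gamma}$. We use Lemma 2.

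If $\ell=0$, then $A=n^b$, $k=\lceil A\rceil$ and $u\le\gamma$. By (mMP), $\bar R_k^d\le\theta G_k/(np(x))$. Hence
$$\mathbb E[D/k+\bar R_k^{2\beta}]\lesssim A^{-1}+(A/n)^up(x)^{-u}\lesssim A^{-1}p(x)^{-\gamma},$$
because $(A/n)^u=1/A$ and $p\le\theta$.

Now let $\ell\ge1$. Put $N_j:=2^j\Lambda$ and $K_j:=A(N_j/n)^\gamma$, and let $j_*$ be the least $j\ge0$ with $N_j\ge n$. By Lemma 1(i), it is enough to bound the error by $C/K_0$. For $j\le j_*$ we have $1\le N_j\lesssim n$, and so
$$K_j\lesssim A\wedge N_j^{\gamma\wedge b}.\tag{5}$$

*Variance.* We have $k\ge A\wedge K_0\xi^{-\gamma}$. If $R_\ell\le1$, Lemma 1(ii) gives $\xi\lesssim1+G_\ell$. If $R_\ell>1$, it gives $\Lambda\lesssim1+G_\ell$, and we use $k\geq 1$. In both cases (5) yields $K_0/k\lesssim(1+G_\ell)^\gamma$. Hence $\mathbb E[D/k]\lesssim1/K_0$.

*Bias.* Let $j\le j_*$ be the least index with $n(\hat p\wedge1)\le N_j$. Then $k\le1+K_j$, and by Lemma 1(iii) each value of $j$ has probability $\lesssim2^{-j\ell}$. Also $K_0\Lambda^{-t}\lesssim1$ by (5). Lemma 1(iv) therefore gives $K_0\,\mathbb E\bar R_k^{2\beta}\lesssim1+S$, where, with $y_j:=K_j/\Lambda$,
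$$S:=\sum_{j=0}^{j_*}K_02^{-j\ell}(1\wedge y_j)^t=\sum_{j=0}^{j_*}\Big(\frac{K_j}{N_j^b}\Big)^{1+u}\cdot2^{-j(\gamma+\ell-u)}\cdot\big(y_j^{-u}\wedge y_j^{t-u}\big).$$
All three factors are bounded, the first by (5). It suffices that one of them has a bounded sum.

- If $\gamma\ne b$, the first is a bounded geometric sequence with ratio different from one.
- If $u<\gamma+\ell$, the second is summable.
- If $u<t$, the third has a bounded sum, because $y_{j+1}=2^\gamma y_j$.

The remaining case is $\gamma=b$ and $u=t=\gamma+\ell$, that is, $(\gamma,\ell)=(r,\ell_*)$. There the first factor equals $(A/n^r)^{1+t}=1/\log n$, and $j_*\lesssim\log n$. Thus $S\lesssim1$ in all cases. ∎

**Proof of Theorem 1, lower bound.** Fix a rule of depth $\ell$. Put $\mathcal R:=\mathcal R_\gamma(\hat f_k)$ and $K_\epsilon:=\sigma^2\epsilon^\gamma/(8\mathcal R)$. Draw the sample from $P_\epsilon$, and $X$ independently from $U_0$. Lemma 4(i) and Markov's inequality give
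$$\mathbb P\{k(X)\ge K_\epsilon\}\ge7/8.\tag{6}$$
In particular $K_\epsilon\le n$.

*Thinning.* Let $c_0:=2^{-d}/(32W)$. Suppose that $n\epsilon$ exceeds a large constant, that $K_\epsilon\ge4W\ell$, and that
$$0<\delta\le\epsilon,\qquad 0<h\le1,\qquad n\delta h^d\le c_0K_\epsilon.$$
We claim that, under the pair $(P_\delta,Q_\delta)$,
$$\pi(h)\ge\tfrac12\delta^\gamma(\delta/\epsilon)^\ell.\tag{7}$$

Give the points of the $P_\epsilon$-sample independent Bernoulli$(\delta/\epsilon)$ marks. Replace each point of $I_0$ with mark zero by a fresh draw from $U_1$. The result is an i.i.d. sample from $P_\delta$, independent of $X$. Consider the following three events, in which ranks refer to the original sample:

1. The rule, applied to the original sample, gives $k(X)\ge K_\epsilon$.
2. The $\ell$ nearest neighbours of $X$ lie in $I_0$.
3. At most $K_\epsilon/(4W)$ points of rank larger than $\ell$ lie in $B(X,h)$ and have mark one.

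Each has probability at least $7/8$. This follows from (6) for the first and from Chebyshev's inequality for the second. For the third, it follows from Markov's inequality, as the count has mean at most $n\delta(2h)^d$.

These events are jointly independent of the marks of the $\ell$ nearest neighbours, which all equal one with probability $(\delta/\epsilon)^\ell$. When all of this occurs, the new sample has the same $\ell$ nearest neighbours, and hence the same $k(X)\ge K_\epsilon$. It also has
$$N(X,h)\le\ell+K_\epsilon/(4W)\le K_\epsilon/(2W).$$
Since $Q_\delta\ge\delta^\gamma U_0$, this proves (7).

*Polynomial rates.* Take $\epsilon=1/2$. If $K_{1/2}<4W\ell$, then $\mathcal R\gtrsim1$ and we are done. Otherwise let $y:=c_0K_{1/2}/n$, so that $y\le1/2$ and $y\asymp(n\mathcal R)^{-1}$. Apply (7) and Lemma 4(ii) with $(\delta,h^d)=(1/2,y)$ and with $(\delta,h^d)=(y,1)$. We obtain
$$\mathcal R\gtrsim y^t\vee y^{\gamma+\ell}\asymp(n\mathcal R)^{-u},$$
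that is, $\mathcal R\gtrsim n^{-b}$.

Next, under $P_\delta$ with $\delta=1/(2n)$, the cube $I_0$ is empty with probability at least $1/2$. Hence $\pi(1)\ge\delta^\gamma/2$ and $\mathcal R\gtrsim n^{-\gamma}$.

*The critical case.* Let $(\gamma,\ell)=(r,rt)$ and write $\mathcal R=\Gamma n^{-r}$. We know that $\Gamma\gtrsim1$, and we may assume $\Gamma\le\log n$. Fix $\delta=n^{r-1}$. For $\epsilon\in[\delta,\sqrt\delta]$, define $h$ by
$$h^d=\frac{c_0K_\epsilon}{n\delta}=\frac{c_0\sigma^2\epsilon^r}{8\Gamma}.$$
For large $n$, the conditions of (7) hold throughout this range. Since $r+\ell=t$ and $\delta^t=n^{-r}$,
$$h^{2\beta}\pi(h)\gtrsim\Gamma^{-t}\epsilon^{rt}\,\delta^{r+\ell}\epsilon^{-\ell}=\Gamma^{-t}n^{-r}.$$
As $\epsilon$ varies, $h$ passes through $\gtrsim\log n$ dyadic values, while the pair $(P_\delta,Q_\delta)$ stays the same. Remark 1 and Lemma 4(iii) give $\Gamma\gtrsim\Gamma^{-t}\log n$. Hence $\Gamma\gtrsim(\log n)^{1/(1+t)}=(\log n)^{d/(2\beta+d)}$. ∎

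**Proof of Theorem 2.** Let $\lambda=np(x)$. By (1), the mean squared error at $x$ is always bounded by a constant. For $\lambda\ge2\theta\ell$, Lemmas 2 and 3 with $u=t$ bound it by a multiple of
$$\lambda^{-r}+(\ell/\lambda)^t+\lambda^{-\ell/t}(\log\lambda)^{\mathbb 1(\ell=\ell_*)}.\tag{8}$$
This proves (ii).

*Upper bound in (i).* It suffices to bound $(\lambda/n)^\gamma$ times the error, uniformly over $0<\lambda\le\theta n$. For $\lambda<2\theta\ell$, this product is $\lesssim(\ell/n)^\gamma$.

On $[2\theta\ell,\theta n]$, a pure power of $\lambda$ is largest at an endpoint. For the pure powers in (8), the left endpoint contributes $\lesssim(\ell/n)^\gamma$. The right endpoint contributes $\lesssim n^{-r}+n^{-\ell/t}$, because $(\ell/n)^t\le n^{-r}$.

If $\ell=\ell_*$, the remaining term is $n^{-\gamma}\lambda^{\gamma-r}\log\lambda$. It is $\lesssim n^{-\gamma}$ when $\gamma<r$, and $\lesssim n^{-r}\log n$ when $\gamma\ge r$.

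*Lower bound in (i).* We treat the three terms in turn. First take $P=Q=U_0$. By Lemma 1(i) and (iii), $k(x)\lesssim n^r$ with probability at least $1/2$ for each $x\in I_0$. Lemma 4(i) gives the term $n^{-r}$.

Next take $(P_\epsilon,Q_\epsilon)$ with $\epsilon=\ell/(2n)$, and place the two cubes more than $\sqrt d+\ell^{1/d}$ apart. With probability at least $1/2$, fewer than $\ell$ covariates fall in $I_0$. Then $n\hat p\le1$ and $k=1$ on $I_0$. Lemma 4(i) gives the term $(\ell/n)^\gamma$.

The third term matters only when $\ell\le\ell_*$. Take $P=Q=U_0$ and $n^{r-1}\le h^d\le c$, and put
$$K:=2W(\ell+2^{d+1}nh^d),\qquad\delta^d:=\ell K^{-1/r}.$$
For small $c$ and large $n$, we have $K\asymp nh^d$, $n^r\le K\le n$, and $n\delta^d\le\ell$. For $x\in I_0$, the ball $B(x,\delta)$ therefore contains exactly $\ell$ covariates with probability $\gtrsim(n\delta^d)^\ell$.

On this event $k(x)\ge K$. Conditionally on it, the number of other covariates in $B(x,h)$ has mean at most $2^dnh^d$, so $2WN(x,h)\le K$ with probability at least $1/2$. Using $1/r=1+1/t$, we obtain
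$$h^{2\beta}\pi(h)\gtrsim h^{dt}\,n^\ell(nh^d)^{-\ell/r}=n^{-\ell/t}h^{d(t-\ell/r)}.$$
Lemma 4(ii) with $h^d=c$ gives the term $n^{-\ell/t}$. If $\ell=\ell_*$, the exponent of $h$ vanishes, and Lemma 4(iii) gives the additional factor $\log n$. ∎

### B.2 Transfer with knowledge of target distribution

**Proof of Theorem 3(i).** Let $u:=t\wedge\ell$, so that $a=u/(1+u)$ and $\ell>au$. Let $w:=k_P/(k_P+k_Q)$. Then
$$(\hat f-f)^2\le2w^2(\hat f_P-f)^2+2(1-w)^2(\hat f_Q-f)^2.$$
At a fixed $x$, the two samples play symmetric roles. By Lemma 2, it suffices to prove
$$\mathbb E\Big[w^2\Big(\frac D{k_P}+\bar R_{k_P}^{du}\Big)\Big]\lesssim(1+np(x))^{-a}\wedge(1+mq(x))^{-a},\tag{9}$$
where $D$, $\bar R$, $\Lambda$ and $\xi$ refer to the source sample.

The first bound in (9) follows from $w\le1$ and Lemma 3, and is trivial when $np(x)<2\theta\ell$. In the same way, $\mathbb E[1/k_Q]\lesssim(1+mq(x))^{-a}$. We now condition on the target sample and bound the left side of (9) by $C/k_Q$, which will finish the proof.

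For the variance term, $w^2D/k_P\le D/k_Q$. For the bias term, put $K_j:=(2^j\Lambda)^a\geq 1$, and define
$$\Omega_0:=\{\xi>1\},\qquad\Omega_j:=\{2^{-j}<\xi\le2^{1-j}\}\quad(j\ge1).$$
On $\Omega_j$ we have $k_P\le2K_j$. Apply Lemma 1(iv), together with (3) for $j=0$ and Lemma 1(iii) for $j\ge1$. Since $\ell\ge u$, this gives
$$\mathbb E\big[\bar R_{k_P}^{du}\mathbb 1_{\Omega_j}\big]\lesssim2^{-j\ell}\Big(\frac{K_j}\Lambda\Big)^u\le\Big(\frac{K_j}{2^j\Lambda}\Big)^u=\frac1{K_j}.$$
The sequence $K_j$ grows geometrically, so
$$\mathbb E\big[w^2\bar R_{k_P}^{du}\mid k_Q\big]\lesssim\sum_{j\ge0}\Big(1\wedge\frac{K_j}{k_Q}\Big)^2\frac1{K_j}\lesssim\frac1{k_Q}.\qquad∎$$

**Proof of Theorem 3(ii).** Let $J:=\lceil m^{1/(\ell+1)}\rceil$, so that $n=2Jm$. Put $\bar U:=J^{-1}\sum_{j=1}^JU_j$. Let $P^{(j)}$ be obtained from $\bar U$ by moving a fraction $1-1/J$ of the mass of $I_j$ uniformly onto $I_0$. Consider the source-target pairs
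$$(\bar U,U_j),\qquad(P^{(j)},U_j),\qquad(\bar U,\bar U)\qquad(1\le j\le J).$$
On $\{q>0\}$, the quantity $np+mq$ equals $3m$, $m+2m/J$ and $2m+m/J$ respectively. Let $\mathcal R$ be the largest risk of the rule over these pairs, and put $K:=\sigma^2/(8\mathcal R)$.

If $K<4W(\ell+16m/J)$, then $\mathcal R\gtrsim J/m\geq m^{-\ell/(\ell+1)}$, as required. Assume the contrary.

*Choosing the sample to thin.* Draw $j$ uniformly from $\{1,\dots,J\}$. Given $j$, draw the samples from $(\bar U,U_j)$ and $X$ independently from $U_j$. The regressor has $k_P+k_Q$ weights summing to one. As in (6), $k_P(X)+k_Q(X)\ge K$ with probability at least $7/8$.

The number of source points in $I_j$ has mean $2m$, so for large $m$ it is at least $m$ with probability at least $7/8$. Consequently, there is a fixed one of the two samples, which we call *dominant*, such that with probability at least $3/8$ both events hold and its neighbour number at $X$ is at least that of the other sample. Call this event $E$.

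*Thinning.* Give the points of the dominant sample independent Bernoulli$(1/J)$ marks, and replace those in $I_j$ with mark zero as follows.

- If the source is dominant, use fresh draws from $U_0$. Given $j$, the new experiment is that of $(P^{(j)},U_j)$.
- If the target is dominant, use fresh uniform draws from the union of the other $J-1$ cubes among $I_1,\dots,I_J$. The new target sample is then i.i.d. from $\bar U$ and independent of $(j,X)$. Since $X\sim\bar U$, the new experiment is that of $(\bar U,\bar U)$.

The number of dominant points in $I_j$ with rank larger than $\ell$ and mark one has mean at most $2m/J$. It exceeds $16m/J$ with probability at most $1/8$. The marks of the first $\ell$ ranks are independent of this count and of $E$. Hence, with probability at least $\frac14J^{-\ell}$, the event $E$ holds, the count is at most $16m/J$, and the first $\ell$ marks equal one. We work on this event, on which thinning leaves $(k_P(X),k_Q(X))$ unchanged.

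*Bias.* Let $\chi_1,\dots,\chi_J$ be translates of a smooth function, with $\chi_i=1$ on $I_i$ and $\chi_i=0$ at distance at least $1/2$ from $I_i$. Apply the regressor at $X$ to the noiseless values of $\chi_j$ on the new samples.

The dominant sample has weight at least $1/2$ in (2). By (1), its estimate has modulus at most
$$\frac{W(\ell+16m/J)}{K/2}\le\frac12.$$
The other sample uses only points of $I_j$. Indeed, if it is the target, all its points lie in $I_j$. If it is the source, then $k_P\le k_Q\le m$, and $I_j$ contains at least $m$ source points. Its estimate is therefore exactly one, unless its weight is zero. Since $\chi_j(X)=1$, the bias has modulus at least $1/4$.

The functions $c\sum_i\tau_i\chi_i$, with $\tau_i=\pm1$, belong to $\mathcal H$. Averaging over the signs as in Lemma 4 gives $\mathcal R\gtrsim J^{-\ell}\asymp m^{-\ell/(\ell+1)}$. ∎

**Proof of Proposition 1.** We use the following fact [9, Chapter 2]: if two laws have Kullback–Leibler divergence at most $\kappa$, then the two error probabilities of any test between them have average at least $e^{-\kappa}/4$. Let $\varphi$ be the bump from Lemma 4.

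(i) The set $\{pq>0\}$ has full $Q$-measure. On it, define $h(x):=\frac13(1+np(x)+mq(x))^{-1/(2\beta+d)}$. Vitali's covering lemma provides disjoint balls $B(x_i,h_i)$, with $h_i=h(x_i)$, such that every $x$ in this set lies in some $B(x_i,3h_i)$ with $h(x)\le2h_i$. By the mass properties of $Q$,
$$\int(1+np+mq)^{-r}dQ\lesssim\sum_ih_i^{2\beta}Q\{B(x_i,3h_i)\}\lesssim\sum_ih_i^{2\beta}Q\{B(x_i,h_i/4)\}.$$

For any finite set of indices and any signs, the function $c\sum_i\tau_ih_i^\beta\varphi((\cdot-x_i)/h_i)$ belongs to $\mathcal H$, because the supports are disjoint. By (MMP), changing the sign $\tau_i$ gives a divergence of order at most $h_i^{2\beta}(nP+mQ)\{B(x_i,h_i)\}\lesssim1$.

Estimate $\tau_i$ by the sign whose bump is closer to $\hat f$ in $L^2(Q)$ on $B(x_i,h_i)$. Under uniform signs, this test errs with probability $\gtrsim1$, and an error implies a loss $\gtrsim h_i^{2\beta}Q\{B(x_i,h_i/4)\}$ on that ball. Summing over $i$, as in Assouad's lemma, and exhausting the indices proves the first claim. The second follows by applying it to $(P_\epsilon,Q_\epsilon)$ with $\epsilon=1/2$ and $\epsilon=1/(2n)$.

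(ii) Fix $x$ with $p(x)>0$, a radius $h\le1$, and $\mu>P\{B(x,h)\}$. Take $n=n_0\lceil1/(\mu h^{2\beta})\rceil$. The laws of the sample under $f=0$ and $f=ch^\beta\varphi((\cdot-x)/h)$ have divergence $\lesssim n_0$. With constants now depending on $C$ and $n_0$, we obtain $h^{2\beta}\lesssim(np(x))^{-r}$, and hence $p(x)h^d\lesssim\mu$. Letting $\mu$ decrease to $P\{B(x,h)\}$ proves (mMP). ∎
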